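# Maximum Sparsity Level of Reweighted $l_1$-norm Penalized LMS with Binary Training and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How many of the $N$ taps of a channel may be nonzero before the reweighted $l_1$-norm penalized least mean square (LMS) algorithm loses to the standard LMS? Taheri and Vorobyov raised this question and evaluated a sign criterion for it numerically. We study it in the worst case over the tap values, comparing steady-state excess mean square errors at equal step sizes. The model is a real tapped delay line with i.i.d. $\pm1$ training and white Gaussian noise, and the independence assumption is not used. For every stable step size we find an explicit threshold. Below it, one sufficiently weak penalty wins on all channels. Above it, all sufficiently weak penalties lose on some channel.

The threshold is at least $2N/3$ for every positive, nonincreasing, Lipschitz reweighting rule, and at least $0.7783\ldots N$ for the usual rule $1/(\epsilon+|w|)$. Both constants are optimal. For the usual rule, the converse extends to penalties of any strength in two regimes: small $\epsilon$ with at least one zero tap, and vanishing step size with $\epsilon$ proportional to the LMS tap deviation. As $\epsilon\to0$, the one-step delay in the weights of Taheri and Vorobyov raises the threshold from $0.7783\ldots N$ to at least $0.8807\ldots N$.

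**Keywords:** Channel estimation, Excess mean square error, Least mean square (LMS), Sparsity.

## 1. Introduction

The least mean square (LMS) algorithm is a basic tool for estimating a channel impulse response (CIR) from a training sequence [1]. When many taps are zero, its excess mean square error (MSE) can be reduced by attracting the estimate to the origin. The attraction also disturbs the nonzero taps, so a designer needs to know how many of them can be tolerated.

The zero-attracting algorithm ZA-LMS and its reweighted version RZA-LMS were introduced in [2]. Building on the reweighting of [3], Taheri and Vorobyov [4] computed the weights from the previous estimate, which makes each instantaneous cost convex. They showed that their algorithm can improve on the standard LMS when a steady-state quantity $\alpha'$ is positive. This quantity depends on the unknown distribution of the iterates. In their example with binary training and 16 taps, it was positive for up to 9 nonzero taps.

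Other comparisons use side information or approximations. The dominance theorem of [5] uses a time-varying penalty computed from a known bound on the penalty of the true CIR. The analysis in [6] concludes that a tuned $l_0$-LMS wins whenever some tap is zero, assuming among other things that the estimates of nonzero taps have the correct signs. Pairs of tap errors are assumed Gaussian in [7], and the recent analysis [8] treats the weights as independent of the errors. We know of no earlier sharp sparsity threshold that holds uniformly over the tap values.

In this paper such a threshold is found for i.i.d. binary training and Gaussian noise. Theorem 1 determines it for weak penalties at every stable step size. Theorem 2 bounds it by universal fractions of the filter length and shows that the delay in [4] raises it when the reweighting offset is small. Theorems 3 and 4 are lower bounds on the excess MSE for penalties of every strength, for a small offset and a small step size, respectively.

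We use the energy balance method of [9] and the weak convergence method of [10]. The Gaussian invariance in Section 2 is elementary and is not claimed as new. The contributions are the threshold, its sharp bounds, and the converses.

Sections 2 and 3 describe the model and the algorithms. Section 4 contains the theorems and their proofs. Section 5 gives examples, including those that show the constants to be optimal, and Section 6 concludes.

## 2. System Model and Preliminaries

The CIR is $\boldsymbol w\in\mathbb R^N$ with $N\ge2$. It is *$S$-sparse* if at most $S$ entries are nonzero. The regressor and the error of an estimate $\boldsymbol w_k$ are
$$
\boldsymbol x_k=[x_k\ \cdots\ x_{k-N+1}]^T,\qquad e_k=(\boldsymbol w-\boldsymbol w_k)^T\boldsymbol x_k+n_k .
$$
Throughout, the symbols $x_k$ are i.i.d. and uniform on $\{1,-1\}$. The noise is i.i.d. $\mathcal N(0,\sigma_{\rm n}^2)$ with $\sigma_{\rm n}>0$ and is independent of the symbols. The step size satisfies $0<\mu<2/N$, and $\boldsymbol w_0=\boldsymbol w_{-1}=\boldsymbol 0$. The excess MSE is $\xi_k=E[((\boldsymbol w_k-\boldsymbol w)^T\boldsymbol x_k)^2]$.

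We write $Z$ for a standard normal variable, $\varphi$ for its density, and $\|\cdot\|_{L^2}=(E\|\cdot\|^2)^{1/2}$. The symbol $\overline E$ denotes expectation with the time $k$ also drawn uniformly from $\{1,\dots,M\}$. Terms $o(1)$ refer to $M\to\infty$. Positive constants $c,C$ may change from line to line.

### 2.1. Standard LMS

Put
$$
s^2=\frac{\mu\sigma_{\rm n}^2}{2-\mu N},\qquad \tau=\mu(2-\mu N),\qquad \nu_k=\frac{n_k}{\sigma_{\rm n}},\qquad \boldsymbol A_k=\boldsymbol I-\mu\boldsymbol x_k\boldsymbol x_k^T .
$$
In units of $s$, the coefficient error of the standard LMS obeys
$$
\boldsymbol y_{k+1}=\boldsymbol A_k\boldsymbol y_k+\sqrt\tau\,\nu_k\boldsymbol x_k. \tag{1}
$$
Since $\|\boldsymbol x_k\|^2=N$,
$$
\boldsymbol A_k^2+\tau\boldsymbol x_k\boldsymbol x_k^T=\boldsymbol I. \tag{2}
$$
We use (1) as a reference process, started from an independent $\boldsymbol y_0\sim\mathcal N(\boldsymbol0,\boldsymbol I)$. By (2), conditionally on the whole training sequence, it is a centered Gaussian process with
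$$
\operatorname{Cov}(\boldsymbol y_k)=\boldsymbol I,\qquad \operatorname{Cov}(\boldsymbol y_k,\boldsymbol y_{k-1})=\boldsymbol A_{k-1}. \tag{3}
$$
Lemma 1 below shows that the initial value is forgotten. Hence $s$ is the steady-state deviation of each LMS tap, and the excess MSE of the standard LMS tends to $Ns^2$.

An algorithm is called *better* on a CIR if $\limsup_M M^{-1}\sum_{k=1}^M\xi_k<Ns^2$. It is called *worse* if the corresponding lower limit exceeds $Ns^2$. When $\xi_k$ converges, this is the usual steady-state comparison.

## 3. Reweighted $l_1$-norm Penalized LMS Algorithms

A *weight function* is a nonincreasing Lipschitz function $h:[0,\infty)\to(0,\infty)$. For a penalty strength $a>0$ and a delay $D\in\{0,1\}$, consider
$$
\boldsymbol w_{k+1}=\boldsymbol w_k+\mu e_k\boldsymbol x_k-\mu as\boldsymbol F_k,\qquad
F_{k,i}=\operatorname{sgn}(w_{k,i})\,h(|w_{k-D,i}|/s). \tag{4}
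$$
The main case is
$$
h_\epsilon(t)=\frac1{\epsilon+t},\qquad\epsilon>0 .
$$
With $D=1$ this is the algorithm of [4], whose parameters are $\rho_{\rm r}=\mu as^2$ and $\epsilon_{\rm r}=\epsilon s$. With $D=0$ it is RZA-LMS. A constant $h$ gives ZA-LMS.

Let $\boldsymbol\theta=\boldsymbol w/s$, $\boldsymbol u_k=\boldsymbol w_k/s$, $\boldsymbol z_k=\boldsymbol u_k-\boldsymbol\theta$ and $\boldsymbol\delta_k=\boldsymbol z_k-\boldsymbol y_k$. Then
$$
\boldsymbol z_{k+1}=\boldsymbol A_k\boldsymbol z_k+\sqrt\tau\,\nu_k\boldsymbol x_k-\mu a\boldsymbol F_k,\qquad
\boldsymbol\delta_{k+1}=\boldsymbol A_k\boldsymbol\delta_k-\mu a\boldsymbol F_k. \tag{5}
$$

**Lemma 1.** *There are constants depending only on $N$ and $\mu$, and only on $N$ when $\mu\le1/N$, such that for all $a\ge0$,*
$$
\|\boldsymbol\delta_k\|_{L^2}\le Ce^{-c\mu k}\|\boldsymbol\delta_0\|_{L^2}+C\mu a\sum_{j<k}e^{-c\mu(k-j)}\|\boldsymbol F_j\|_{L^2}.
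$$

*Proof.* By (2), $\|\boldsymbol A_k\boldsymbol v\|\le\|\boldsymbol v\|$. Equality requires $\boldsymbol x_k^T\boldsymbol v=0$, and then $\boldsymbol A_k\boldsymbol v=\boldsymbol v$.

Call a block of $2N-1$ symbols good if it consists of $N$ ones followed by $N-1$ minus ones. Its $N$ regressors span $\mathbb R^N$, so the product of the corresponding matrices has norm less than one. This product equals $\boldsymbol I-\mu\sum\boldsymbol x_j\boldsymbol x_j^T+O(\mu^2)$. By continuity, its norm is at most $1-c\mu$, with $c$ uniform for $\mu\le1/N$.

Split $x_{j+1},\dots,x_{k-1}$ into disjoint blocks. The number $B$ of good blocks is binomial and independent of $\boldsymbol F_j$. Therefore
$$
\|\boldsymbol A_{k-1}\cdots\boldsymbol A_{j+1}\boldsymbol F_j\|_{L^2}\le\|(1-c\mu)^B\|_{L^2}\|\boldsymbol F_j\|_{L^2}\le Ce^{-c'\mu(k-j)}\|\boldsymbol F_j\|_{L^2}.
$$
The same argument applies to $\boldsymbol\delta_0$. Iterating (5) completes the proof. ∎

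In particular, $\boldsymbol z_k$ is bounded in $L^2$. Summing the geometric series, and using Jensen's inequality for the second bound, we obtain
$$
\limsup_k\|\boldsymbol\delta_k\|_{L^2}\le Cah(0),\qquad \overline E\|\boldsymbol\delta_k\|^2\le Ca^2\,\overline E\|\boldsymbol F_k\|^2+o(1). \tag{6}
$$
Squaring (5), using (2) and averaging gives the energy balance
$$
\overline E(\boldsymbol x_k^T\boldsymbol z_k)^2-N=\frac a{2-\mu N}\Big(\mu a\,\overline E\|\boldsymbol F_k\|^2-2\,\overline E[\boldsymbol F_k^T\boldsymbol A_k\boldsymbol z_k]\Big)+o(1). \tag{7}
$$
Finally, the newest symbol $x_k$ is independent of $\boldsymbol z_k$ and the older symbols. Thus
$$
E z_{k,1}^2\le E(\boldsymbol x_k^T\boldsymbol z_k)^2=\xi_k/s^2. \tag{8}
$$

## 4. Study of the Maximum Sparsity Level

### 4.1. Excess MSE for a Weak Penalty

Let $Z_0,Z_1$ be jointly Gaussian standard normal variables with correlation $b=(1-\mu)^D$. Define
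$$
J_b(\theta)=E\big[Z_1\operatorname{sgn}(\theta+Z_1)\,h(|\theta+Z_0|)\big],\qquad
Q_b=\sup_\theta\frac{-J_b(\theta)}{J_b(0)},\qquad L=\frac N{1+Q_b}. \tag{9}
$$
The function $J_b$ is even, positive at zero, and tends to zero at infinity. Hence $Q_b\ge0$. For $h=h_\epsilon$, the sum $2\sum_iJ_b(\theta_i)$ plays the role of $\alpha'$ in [4].

**Theorem 1.** *Fix a weight function, $D\in\{0,1\}$ and $0<\mu<2/N$. If $S<L$, there is $a_0>0$ such that, for every $a<a_0$, algorithm (4) is better on every $S$-sparse CIR. If $L<S\le N$, there is an $S$-sparse CIR on which it is worse for all sufficiently small $a$.*

*Proof.* Let $\boldsymbol F_k^0$ be $\boldsymbol F_k$ with $\boldsymbol y$ in place of $\boldsymbol z$. We first show that, for $k\ge1$,
$$
E[F^0_{k,i}(\boldsymbol A_k\boldsymbol y_k)_i]=(1-\mu)J_b(\theta_i). \tag{10}
$$
Write $(\boldsymbol A_k\boldsymbol y_k)_i=(1-\mu)y_{k,i}+T$ and condition on the training sequence. By (3), the pair $(y_{k-D,i},y_{k,i})$ has the law of $(Z_0,Z_1)$ for every such sequence, and $T$ is independent of $y_{k,i}$. This proves (10) for $D=0$.

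For $D=1$, Gaussian regression gives
$$
E[T\mid y_{k-1,i},y_{k,i},(x_j)_j]=\kappa\,\frac{y_{k-1,i}-by_{k,i}}{1-b^2},\qquad
\kappa=\mu^2\sum_{j\ne i}x_{k-i+1}x_{k-i}\,x_{k-j+1}x_{k-j}.
$$
Products of adjacent symbols are independent uniform signs, so $E\kappa=0$. The pair is independent of the training sequence. Hence $E[F^0_{k,i}T]=0$, and (10) follows.

Now let $a\le1$. The signs of $\theta_i+y_{k,i}$ and $\theta_i+z_{k,i}$ can differ only if $|\theta_i+y_{k,i}|\le|\delta_{k,i}|$. For any $t>0$, this has probability at most $t+\|\boldsymbol\delta_k\|_{L^2}^2/t^2$. Taking $t=a^{2/3}$ and using (6) and the Lipschitz property gives $\limsup_k\|\boldsymbol F_k-\boldsymbol F^0_k\|_{L^2}\le Ca^{1/3}$. By the Cauchy–Schwarz inequality and (10), equation (7) becomes
$$
\overline E(\boldsymbol x_k^T\boldsymbol z_k)^2=N-\frac{2a(1-\mu)}{2-\mu N}\Big(\sum_{i=1}^NJ_b(\theta_i)+O(a^{1/3})\Big)+o(1). \tag{11}
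$$
The constant in $O(a^{1/3})$ is independent of the CIR, and also of $\mu$ when $\mu\le1/N$.

For every $S$-sparse CIR, the sum in (11) is at least $(N-S-SQ_b)J_b(0)$, which is positive if $S<L$. If $S>L$, the sum is made negative by setting $S$ taps to a value that nearly attains the supremum in (9). ∎

For ZA-LMS, $J_b=2h(0)\varphi>0$ and $L=N$. A threshold below $N$ is therefore a consequence of reweighting.

### 4.2. Universal Bounds on the Threshold

Define
$$
j(\theta)=\int_0^\infty\omega e^{-\omega^2/2}\cos(\omega\theta)\,d\omega,\qquad Q_*=-\min_\theta j(\theta)=0.28474\ldots
$$
Here $j(\theta)$ is the derivative of Dawson's integral at $\theta/\sqrt2$. Its minimum corresponds to the tabulated inflection point of that integral [11, Section 7.1] and occurs at $\theta=2.124\ldots$.

**Theorem 2.** *Let $0<\mu<2/N$ and $D\in\{0,1\}$.*

1. *For every weight function, $L\ge2N/3$.*
2. *For $h=h_\epsilon$ and every $\epsilon>0$, $L\ge N/(1+Q_*)=0.7783\ldots N$.*
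3. *Let $h=h_\epsilon$ and $\epsilon\to0$. If $D=0$, then $L\to N/(1+Q_*)$. If $D=1$, then $L$ has a limit that is less than $N$ and at least $N/(1+e^{-2})=0.8807\ldots N$. This limit tends to $N/(1+e^{-2})$ as $\mu\to0$.*

Every weight function is a mixture of the indicators of $[0,c)$, $0<c\le\infty$, under a finite positive measure. Direct integration shows that $J_1$ is the same mixture of
$$
K_c(\theta)=2\varphi(\theta)-\varphi(\theta-c)-\varphi(\theta+c),\qquad K_\infty=2\varphi .
$$

**Lemma 2.** *For every $c\in(0,\infty]$ and $\theta\ge0$, $K_c(\theta)\ge-K_c(0)/2$. Moreover, $K_c$ is nonincreasing on $[0,\sqrt3]$.*

*Proof.* The case $c=\infty$ is immediate. Otherwise put
$$
H=K_c(\theta)+\tfrac12K_c(0)=[\varphi(0)-\varphi(\theta-c)]+[2\varphi(\theta)-\varphi(c)-\varphi(\theta+c)].
$$
Both brackets are nonnegative if $\theta\le c$.

A point with $\theta>c$ lies on a curve $c=\sqrt{2t}$, $\theta=\sqrt{\theta_0^2+2t}$, and $H=0$ at $t=0$. Along this curve, $e^t\varphi(\theta)$ and $e^t\varphi(c)$ are constant. With $v=\theta c$, $r=e^{-v}$ and $X=(\theta-c)^2/2$, we have $dv/dt=2+2X/v$, and differentiation gives
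$$
\frac d{dt}(e^tH)=e^t\varphi(0)\Big\{1-e^{-X}\Big[1-3r^2+\frac{2X}v(1-r^2)\Big]\Big\}.
$$
Since $\tanh(v/2)\le v/2$, the square bracket is at most $1-3r^2+X(1+r)^2$. If $X\ge3/2$, this increases in $r\in[0,1]$ and is at most $4X-2\le e^X$. If $X\le3/2$, its maximum over $r$ is
$$
1+X+\frac{X^2}{3-X}\le1+X+\frac{X^2}2+\frac{X^3}6\le e^X .
$$
Thus $e^tH$ is nondecreasing, and $H\ge0$.

For the second claim,
$$
K_c'(\theta)=2\varphi(\theta)\big[e^{-c^2/2}(\theta\cosh\theta c-c\sinh\theta c)-\theta\big].
$$
When $0\le\theta\le\sqrt3$, this is nonpositive because
$$
\theta\cosh\theta c-c\sinh\theta c=\theta+\sum_{n\ge1}\frac{\theta^{2n-1}(\theta^2-2n)}{(2n)!}c^{2n}\le\theta(1+c^2/2).\qquad∎
$$

*Proof of Theorem 2.* We first treat $D=0$, for which $b=1$. Lemma 2 gives $Q_1\le1/2$, which is part 1.

For part 2, let $\zeta$ be a standard Cauchy variable independent of $Z$. We use the identities
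$$
\frac{\operatorname{sgn}u}{\epsilon+|u|}=E\frac u{u^2+\epsilon^2\zeta^2}=E\int_0^\infty e^{-\epsilon|\zeta|\omega}\sin(\omega u)\,d\omega,\qquad
e^{-|t|}=Ee^{-t^2/(2Z^2)},
$$
together with $E[Z\sin\omega(\theta+Z)]=\omega e^{-\omega^2/2}\cos\omega\theta$. They give
$$
J_1(\theta)=E\big[V^{-2}j(\theta/V)\big],\qquad V=(1+\epsilon^2\zeta^2/Z^2)^{1/2}. \tag{12}
$$
Since $j(0)=1$, it follows that $J_1(\theta)\ge-Q_*EV^{-2}=-Q_*J_1(0)$. As $\epsilon\to0$, (12) tends to $j(\theta)$. Hence $Q_1\to Q_*$, and the case $D=0$ is proved.

Now let $D=1$, so that $0<b<1$. Put $U_i=\theta+Z_i$. Since $E[Z_1\mid Z_0]=bZ_0$,
$$
J_b(\theta)=bJ_1(\theta)+\Delta(\theta),\qquad
\Delta(\theta)=2E\big[Z_1\operatorname{sgn}(U_1)h(|U_0|);\ U_0U_1<0\big].
$$
Let $p_b$ be the density of $(Z_0,Z_1)$. Pairing the values $(-t,t')$ and $(t,-t')$ of $(U_0,U_1)$ yields
$$
\Delta(\theta)=4\int_0^\infty\!\!\int_0^\infty p_b(-t,t')\,h(t)\,e^{-X}(t'\cosh v-\theta\sinh v)\,dt\,dt', \tag{13}
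$$
where now $X=\theta^2/(1+b)$ and $v=\theta(t'-t)/(1+b)$. We have
$$
\theta\sinh v=X(t'-t)\frac{\sinh v}v\le Xt'\frac{\sinh v}v.
$$
Maximizing over $X$ at fixed $v$ gives
$$
e^{-X}\Big(X\frac{\sinh v}v-\cosh v\Big)\le\frac{\sinh v}v\,e^{-1-v\coth v}\le e^{-2}.
$$
The last step holds because the middle expression is even, equals $e^{-2}$ at zero, and has logarithmic derivative $v/\sinh^2v-1/v<0$ for $v>0$. Thus (13) gives $\Delta(\theta)\ge-e^{-2}\Delta(0)$, and
$$
Q_b\le\frac{bJ_1(0)\,Q_1+\Delta(0)\,e^{-2}}{bJ_1(0)+\Delta(0)}. \tag{14}
$$
As $e^{-2}<Q_*<1/2$, parts 1 and 2 follow.

For part 3, write $J_b(\theta)=\int h_\epsilon(|u|)\Omega(u,\theta)\,du$, where
$$
\Omega(u,\theta)=\varphi(u-\theta)\,E[Z_1\operatorname{sgn}U_1\mid U_0=u].
$$
Because $b<1$, this kernel is bounded, integrable and Lipschitz in $u$, uniformly in $\theta$. Hence $J_b(\theta)=2\log(1/\epsilon)\,\Omega(0,\theta)+O(1)$ uniformly in $\theta$. A Gaussian integration gives, with $\gamma=(1-b)/(1+b)$,
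$$
\frac{\Omega(0,\theta)}{\Omega(0,0)}=e^{-\theta^2/2}\Big(e^{-\gamma\theta^2/2}-\frac{b\theta^2}{1+b}\int_0^1e^{-\gamma\theta^2t^2/2}\,dt\Big). \tag{15}
$$
So $Q_b$ tends to minus the infimum of (15). This limit is positive, since (15) is negative for large $\theta$. It is at most $e^{-2}$ by (14), since $J_1(0)\le1$ and $J_b(0)\to\infty$. Finally, (15) at $\theta=2$ tends to $-e^{-2}$ as $\mu\to0$. ∎

### 4.3. Arbitrary Penalty Strength for Small $\epsilon$

Theorem 1 does not exclude that a strong penalty succeeds above $L$. For small $\epsilon$ and $S<N$, this is ruled out at every stable step size, even if the strength is tuned with knowledge of the CIR.

**Theorem 3.** *For every $N$ and $0<\mu<2/N$ there is $\epsilon_0>0$ with the following property. If $h=h_\epsilon$ with $\epsilon<\epsilon_0$, $D\in\{0,1\}$ and $L<S<N$, then there is one $S$-sparse CIR on which (4) is worse for every $a>0$.*

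*Proof.* Choose an $S$-sparse CIR with $\sum_iJ_b(\theta_i)<0$. Since $S<N$, we can arrange that $\theta_1=0$. Constants in this proof depend only on $N$ and $\mu$. For $\epsilon\le1$, put
$$
\ell=\sup_tE\big[(1+Z^2)\,h_\epsilon(|t+\sqrt\tau Z|)\big]\le C\log(2/\epsilon).
$$
We first improve the error bound in (11) by integrating over the most recent noise samples. With $n=k-D\ge2$,
$$
E[F_{k,i}(\boldsymbol A_k\boldsymbol z_k)_i]=E\big[p(\theta_i+y_{n,i}+\delta_{n,i})\,\Lambda(\boldsymbol B\boldsymbol y_n+\boldsymbol\delta_k)\big], \tag{16}
$$
where the terms are defined as follows.

- For $D=0$, $p(u)=\operatorname{sgn}(u)h_\epsilon(|u|)$, $\boldsymbol B=\boldsymbol I$ and $\Lambda(\boldsymbol z)=(\boldsymbol A_k\boldsymbol z)_i$.
- For $D=1$, $p(u)=h_\epsilon(|u|)$ and $\boldsymbol B=\boldsymbol A_n$. With $g(t)=E\operatorname{sgn}(t+\sqrt\tau Z)$, integration over $\nu_n$ gives
$$
\Lambda(\boldsymbol z)=g(\theta_i+z_i)(\boldsymbol A_k\boldsymbol z)_i+\tau(\boldsymbol x_n)_i(\boldsymbol A_k\boldsymbol x_n)_i\,g'(\theta_i+z_i).
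$$

The functions $g,g',g''$ are bounded. In both cases, therefore,
$$
|\Lambda(\boldsymbol z)|\le C(1+\|\boldsymbol z\|),\qquad|\Lambda(\boldsymbol z+\boldsymbol\delta)-\Lambda(\boldsymbol z)|\le C\|\boldsymbol\delta\|(1+\|\boldsymbol z\|).
$$

Condition on the training sequence, on $\boldsymbol y_0$, and on the noise before time $n-1$. This fixes $\boldsymbol\delta_n$ and $Y=1+\|\boldsymbol y_{n-1}\|$. It also fixes
$$
R=\|\boldsymbol\delta_n\|+D\mu a\|\boldsymbol F_n\|\ \ge\ \|\boldsymbol\delta_k\|,
$$
because for $D=1$ we have $|F_{n,i}|=h_\epsilon(|u_{n-1,i}|)$ almost surely. Only $\nu=\nu_{n-1}$ remains random on the right of (16).

Deleting $\boldsymbol\delta_k$ from (16) changes the conditional expectation by at most $C\ell RY$. To delete $\delta_{n,i}$ next, translate the integration variable $\nu$. This moves the shift from $p$ to the factor $\varphi(\nu)\Lambda(\boldsymbol B\boldsymbol y_n)$, whose derivative in $\nu$ is at most $CY(1+\nu^2)\varphi(\nu)$ in absolute value. The change is again at most $C\ell RY$. After both deletions, (16) equals (10).

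Write $G=\overline E\|\boldsymbol F_k\|^2$. The Cauchy–Schwarz inequality and (6) now give
$$
\overline E[\boldsymbol F_k^T\boldsymbol A_k\boldsymbol z_k]\le(1-\mu)\sum_iJ_b(\theta_i)+C\ell a\sqrt G+o(1).
$$
Suppose that the algorithm is not worse for some $a>0$. Along a sequence of horizons $M$, (7) then gives $\mu aG\le C\ell a\sqrt G+o(1)$. The strength $a$ cancels, and
$$
G\le C\log^2(2/\epsilon)+o(1). \tag{17}
$$

On the other hand, under the conditioning above, $u_{n,1}=z_{n,1}$ is Gaussian with variance $\tau$. By (8), along the same horizons its conditional mean lies in $[-2\sqrt N,2\sqrt N]$ with averaged probability at least $1/2$ for large $M$. On that event its conditional density is at least $c$ on $[-1,1]$. Therefore
$$
G\ge\frac c2\int_{-1}^1\frac{du}{(\epsilon+|u|)^2}\ge\frac c{2\epsilon}.
$$
This contradicts (17) for all $\epsilon$ below a bound depending only on $N$ and $\mu$. ∎

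### 4.4. Arbitrary Penalty Strength for a Small Step Size

Let $r_a(\theta)$ be the mean of $(u-\theta)^2$ under the probability density
$$
\pi_{a,\theta}(u)\propto\varphi(u-\theta)\exp\Big(-a\int_0^{|u|}h(t)\,dt\Big). \tag{18}
$$
This density will arise as the limiting law of one tap. The next lemma compares the loss on a nonzero tap with the gain on a zero tap, for all $a$ at once. We use Chebyshev's association inequality, which states that two nondecreasing functions of one random variable have nonnegative covariance, as do two nonincreasing functions.

**Lemma 3.** *Let $h$ be a weight function, and let $\theta\ge\sqrt3$ satisfy $J_1(\theta)<0$. Let $m$ be nondecreasing, with $Em(|Z|)<\infty$ and $m(t)\ge th(t)$, and with equality on $[0,\sqrt2]$. Put $\lambda=-J_1(\theta)/Em(|Z|)$. Then for every $a>0$,*
$$
r_a(\theta)-1\ \ge\ \lambda\,(1-r_a(0))\ >\ 0 .
$$

*Proof.* Lemma 2 gives $\lambda\le1/2$. Define
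$$
\psi_\theta(t)=e^{-t^2/2}\cosh\theta t,\qquad q(t)=\frac{\psi_\theta'(t)}{\psi_\theta(t)}=\theta\tanh\theta t-t,\qquad g_a(t)=e^{-a\int_0^th}.
$$
Under (18), $t=|u|$ has density proportional to $g_a\psi_\theta$, and $E[\operatorname{sgn}u\mid t]=\tanh\theta t$. Denote this expectation by $E_\theta$. Integration by parts gives
$$
r_a(\theta)-1=aE_\theta[qh],\qquad 1-r_a(0)=aE_0[th]>0. \tag{19}
$$
Let $\langle\cdot\rangle_{\theta,c}$ denote the mean under the density proportional to $\psi_\theta$ on $[0,c]$. We claim that
$$
\langle qh\rangle_{\theta,c}\ge\lambda\langle m\rangle_{0,c},\qquad0<c\le\infty. \tag{20}
$$
The ratio $q(t)/t$ decreases, and $q(\sqrt2)>0$. So $q$ changes sign once, at some $c_0>\sqrt2$, and $\psi_\theta$ increases from $1$ on $[0,c_0]$.

For $c\le\sqrt2$, apply the association inequality to $q/t$ and $h\mathbf 1_{[0,c]}$ under the measure $t\psi_\theta\,dt$ on $[0,\sqrt2]$. This gives
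$$
\frac{\langle qh\rangle_{\theta,c}}{\langle th\rangle_{\theta,c}}\ge\frac{\int_0^{\sqrt2}q\psi_\theta}{\int_0^{\sqrt2}t\psi_\theta}\ge\frac{\psi_\theta(\sqrt2)-1}{\psi_\theta(\sqrt2)}\ge1-\frac e{\cosh\sqrt6}>\frac12 .
$$
Also $\langle th\rangle_{\theta,c}=\langle m\rangle_{\theta,c}\ge\langle m\rangle_{0,c}$, because $\cosh\theta t$ increases. This proves (20) for $c\le\sqrt2$.

For $c\ge c_0$, truncation removes only negative values of $qh$. Hence $\langle qh\rangle_{\theta,c}\ge\langle qh\rangle_{\theta,\infty}=-J_1(\theta)$.

For $\sqrt2\le c\le c_0$, use $q(t)-q(c)\ge c-t-\theta(1-\tanh\theta t)$ to obtain
$$
\int_0^c(q(t)-q(c))\psi_\theta(t)\,dt\ge\frac{c^2}2-\int_0^\infty\theta e^{-\theta t}dt\ge0 .
$$
It follows that $\langle qh\rangle_{\theta,c}\ge h(c)\langle q\rangle_{\theta,c}\ge h(c)q(c)$. A running mean that is at least the current value cannot increase. So $\langle qh\rangle_{\theta,c}$ is nonincreasing on $[\sqrt2,c_0]$, and it is again at least $-J_1(\theta)$. Since $-J_1(\theta)=\lambda\langle m\rangle_{0,\infty}\ge\lambda\langle m\rangle_{0,c}$, the claim (20) is proved.

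Write $g_a=\int\mathbf 1_{[0,c)}\,\varrho(dc)$ with $\varrho$ a measure on $(0,\infty]$. Let $P$ be the probability measure proportional to $(\int_0^c\psi_0)\,\varrho(dc)$, and let $W(c)=\int_0^c\psi_\theta\big/\int_0^c\psi_0$. Both $W(c)$ and $\langle m\rangle_{0,c}$ are nondecreasing. By (20) and the association inequality,
$$
E_\theta[qh]=\frac{\int W\langle qh\rangle_{\theta,c}\,dP}{\int W\,dP}\ge\lambda\int\langle m\rangle_{0,c}\,dP=\lambda E_0[m]\ge\lambda E_0[th].
$$
Together with (19), this proves the lemma. ∎

The Lipschitz property gives $\sup_\theta|J_b-J_1|=O(\sqrt\mu)$. For fixed $h$, the threshold $L$ therefore tends to $L_1=N/(1+Q_1)$ as $\mu\to0$.

**Theorem 4.** *Fix $N$, $S\le N$, $D\in\{0,1\}$ and a weight function with $t^2h(t)\to\infty$ as $t\to\infty$. Suppose that $S(1+\lambda)>N$ for some $\lambda$ supplied by Lemma 3. Then there is $\mu_0>0$ such that, for every $\mu<\mu_0$ and every $a>0$, algorithm (4) is worse on some $S$-sparse CIR.*

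*For $h=h_\epsilon$, the hypothesis holds whenever $S>L_1$. If in addition $S>L_1+1$, the CIR can be chosen independently of $a$.*

*Proof.* Take $\theta$ from Lemma 3, and let $\boldsymbol\theta$ have $S$ entries equal to $\theta$ and the others zero. We treat three ranges of $a$.

*Small $a$.* We have $\sum_iJ_1(\theta_i)\le(N-S-S\lambda)J_1(0)<0$. By the uniformity in (11), there is $a_0>0$ such that the algorithm is worse on this CIR for all $a\le a_0$ and all small $\mu$.

*Large $a$.* Choose $\Theta>2\sqrt N$ so large that
$$
c_1=h(2\Theta)\Big(1-\frac{4N}{\Theta^2}\Big)-\frac{2Nh(0)}{\Theta^2}>0 .
$$
Take any CIR whose first tap is $\Theta s$, and suppose that the algorithm is not worse on it. By (8), along a sequence of horizons each of the events $u_{k,1}\le0$ and $|u_{k-D,1}|>2\Theta$ has averaged probability at most $2N/\Theta^2$. Hence $\overline EF_{k,1}\ge c_1$. Averaging the first coordinate of (5) gives
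$$
a\,\overline EF_{k,1}=-\overline E[x_k\,\boldsymbol x_k^T\boldsymbol z_k]+o(1)\le\sqrt N+o(1).
$$
So the algorithm is worse on such a CIR for every $a>a_1=\sqrt N/c_1$, whatever $\mu$ is.

*Intermediate $a$.* Suppose that the algorithm is not worse on $s\boldsymbol\theta$ along a sequence $\mu\to0$ with strengths in $[a_0,a_1]$. Pass to a subsequence on which the strengths converge to some $a>0$. Choose horizons such that $\mu M\to\infty$ and
$$
\limsup\overline E(\boldsymbol x_k^T\boldsymbol z_k)^2\le N. \tag{21}
$$
By Lemma 1, $\|\boldsymbol z_k\|_{L^2}\le C$ and $\|\boldsymbol z_{k+1}-\boldsymbol z_k\|_{L^2}\le C\sqrt\mu$ uniformly. For $k\ge N$, the vector $\boldsymbol z_{k-N}$ is independent of $\boldsymbol x_k$. Replacing $\boldsymbol z_k$ by it shows, for smooth compactly supported $\chi$, that
$$
\begin{aligned}
E(\boldsymbol x_k^T\boldsymbol z_k)^2&=E\|\boldsymbol z_k\|^2+O(\sqrt\mu),\\
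E[\chi'(u_{k,i})(\boldsymbol x_k)_i\,\boldsymbol x_k^T\boldsymbol z_k]&=E[\chi'(u_{k,i})z_{k,i}]+O(\sqrt\mu).
\end{aligned}\tag{22}
$$
Expand $E\chi(u_{k+1,i})$ by Taylor's formula, using (5) and $\tau=2\mu+O(\mu^2)$. The remainder is $O(\mu^{3/2})$. Summing over $k$ and dividing by $\mu M$ gives
$$
\overline E\big[\chi''(u_{k,i})-(u_{k,i}-\theta_i+aF_{k,i})\chi'(u_{k,i})\big]\to0. \tag{23}
$$

The averaged laws of $(u_{k,i},F_{k,i})$ are tight. Let $(U,F)$ be a subsequential limit, and let $\pi$ be the law of $U$. Then $EU^2<\infty$, $|F|\le h(0)$, and $F=\operatorname{sgn}(U)h(|U|)$ on $\{U\ne0\}$.

Put $\beta(u)=u-\theta_i+aE[F\mid U=u]$. By (23), $\pi'+\beta\pi$ is constant in the sense of distributions. Thus $\pi'$ is a locally finite measure, so $\pi$ has a density and the value of $\beta$ at zero is immaterial. The constant is zero because $\pi$ and $\beta\pi$ are integrable. Solving the equation gives $\pi=\pi_{a,\theta_i}$.

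By (22), lower semicontinuity of second moments, and Lemma 3,
$$
\liminf\overline E(\boldsymbol x_k^T\boldsymbol z_k)^2\ge\sum_ir_a(\theta_i)\ge N+(S\lambda-N+S)(1-r_a(0))>N .
$$
This contradicts (21) and proves the first assertion.

For $h=h_\epsilon$, we may take $m(t)=th_\epsilon(t)$, so that $\lambda=-J_1(\theta)/J_1(0)$. By Lemma 2, $J_1$ is nonincreasing on $[0,\sqrt3]$. Hence $\theta\ge\sqrt3$ can be chosen with $\lambda$ arbitrarily close to $Q_1$, which covers every $S>L_1$.

If $S>L_1+1$, choose $\theta$ with $(S-1)(1+\lambda)>N$. Use one CIR whose first tap is $\Theta s$ and which has $S-1$ further taps equal to $\theta s$. Gaussian integration by parts gives
$$
J_1(\Theta)=2\varphi(\Theta)/\epsilon-E(\epsilon+|\Theta+Z|)^{-2},
$$
which is negative for large $\Theta$. Lemma 3 then gives $r_a(\Theta)>1$. All three arguments therefore apply to this CIR. ∎

## 5. Examples

The following examples are consequences of the theorems and use no simulation.

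### 5.1. Example 1: Sixteen Taps

Take $N=16$ and $\mu=0.05$, as in Example 1 of [4], with Gaussian noise. Theorem 2 gives $L>12.45$ for every $\epsilon_{\rm r}$ and every noise variance. One sufficiently small $\rho_{\rm r}$ is thus better than the standard LMS on all CIRs with at most 12 nonzero taps, whatever their values. The level 9 in [4] refers to the single choice $\rho_{\rm r}=5\times10^{-4}$.

Now let $\epsilon_{\rm r}$ be sufficiently small. Since $16/(1+e^{-2})>14.09$, the algorithm of [4] with a suitable $\rho_{\rm r}$ is better on every 14-sparse CIR. By Theorems 2 and 3, RZA-LMS with the same weight function is worse on one fixed 13-sparse CIR for every penalty strength. The two algorithms differ only in the one-step delay.

### 5.2. Example 2: Optimality of the Constant $0.7783\ldots$

Let $N/(1+Q_*)<S\le N$. By Theorem 2, we can fix $\epsilon$ so small that $L_1<S$. By Theorem 4, for all small $\mu$ and either delay, every penalty strength is worse on some $S$-sparse CIR. So part 2 of Theorem 2 cannot be improved, even if strong penalties are allowed. This is consistent with Example 1, where $\mu$ was fixed before $\epsilon$ was made small.

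### 5.3. Example 3: Optimality of the Constant $2/3$

For large $\theta$ and $0<\eta<1$, let $h$ equal $1$ on $[0,\theta]$, decrease linearly to $\eta$ on $[\theta,\theta+\eta]$, and equal $\eta$ afterwards. Apply Lemma 3 with $m(t)=t$. As $\eta\to0$,
$$
\lambda\to\frac{-K_\theta(\theta)}{E|Z|}=\frac{\varphi(0)+\varphi(2\theta)-2\varphi(\theta)}{2\varphi(0)},
$$
and this tends to $1/2$ as $\theta\to\infty$. For any $2N/3<S\le N$, some such $h$ therefore satisfies the hypothesis of Theorem 4. For this $h$ and small $\mu$, every penalty strength is worse on some $S$-sparse CIR.

## 6. Conclusions

For i.i.d. binary training and Gaussian noise, weakly penalized reweighted LMS beats the standard LMS on all $S$-sparse channels when $S<N/(1+Q_b)$, and fails to do so when $S>N/(1+Q_b)$. The best guarantee over all weight functions is $2N/3$. For the algorithm of [4] it is $0.7783\ldots N$. As $\epsilon\to0$ at a fixed step size, the delayed weights raise the threshold to at least $0.8807\ldots N$.

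These results concern the sign of the comparison, and the gain below the threshold may be small. The converse for arbitrary penalty strength has been proved for small $\epsilon$ with $S<N$, and in the small step size limit. Whether it holds when neither parameter is small remains open.
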